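# The number of limiting subgradients needed to prescribe multiplier signs in nonsmooth problems with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems with locally Lipschitz data and vanishing constraints $H_i\ge 0$, $G_iH_i\le 0$. We ask at how many biactive indices the M-multiplier of $H_i$ can be required to be nonnegative. Suppose that the constraint system is calm at a local solution, for instance under NNAMCQ, and that the stationarity condition may combine $k$ Mordukhovich subgradients of each function. Then any $k$ biactive indices can be prescribed. This number is exact. For every $m$ we construct a problem with $m$ biactive indices, a piecewise affine objective and linearly independent linear constraint functions in which, for every $k$, each such multiplier is negative at $m-k$ or more indices. Under generalized convexity and an additional constraint qualification, the sign conditions characterize local solutions.

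**Keywords.** Stationary conditions, Vanishing constraints, Mordukhovich subdifferential, Poincaré–Miranda theorem.

**Mathematics Subject Classification.** 90C46, 49J52, 90C33.

## 1. Introduction

Mathematical programs with vanishing constraints (MPVC) were introduced by Achtziger and Kanzow [1]. Following Mokhtavayi, Heydari and Kanzi [7], we study

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\qquad i\in I:=\{1,\dots,m\},
$$

where $f,G_i,H_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz. M-stationarity for smooth data is treated in [4]. Nonsmooth data are treated in [5] with the Clarke subdifferential and in [7] with the Mordukhovich subdifferential.

There is a gap between the two main statements of [7]. At a biactive index, where $G_i=H_i=0$, the necessary condition [7, Theorem 6] leaves the sign of the multiplier $\mu_i^H$ free. The sufficient condition [7, Theorem 7] requires, among other things, that none of these multipliers be negative. It is natural to ask whether negative signs can be avoided by a better choice of multiplier.

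For $C^1$ data they can. Harder [3] obtained such refinements of M-stationarity under a Guignard-type qualification; see also the $\mathcal Q_M$-stationarity of Benko and Gfrerer [2]. Harder's argument averages the multipliers of different branches of the feasible set. For a nonsmooth objective it would also average subgradients, and the Mordukhovich subdifferential is not convex.

Our aim is to determine how much averaging is unavoidable. The answer is **one subgradient for each sign**. For $C^1$ constraint functions it reads as follows.

- Let the constraint system be calm at a local solution $\hat x$, and choose at most $k$ biactive indices. Then there are an M-multiplier $\mu$ with $\mu_i^H\ge0$ at those indices and a convex combination $\xi$ of $k$ Mordukhovich subgradients of $f$ at $\hat x$ such that $\xi+\sum_i(\mu_i^G\nabla G_i(\hat x)-\mu_i^H\nabla H_i(\hat x))=0$.
- For every $m$ there is a problem with $m$ biactive indices and linearly independent linear constraint functions in which, for every $k$, no such pair $(\xi,\mu)$ has more than $k$ nonnegative $\mu_i^H$.

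The first statement is proved for Lipschitz constraints as well. We know of no earlier result that determines this number. The use of the Poincaré–Miranda theorem for such questions is due to Harder [3]; we apply it to points instead of multipliers.

Section 2 collects the tools from nonsmooth analysis. Section 3 proves the necessary condition, and Section 4 proves its sharpness. Section 5 gives the corresponding sufficient condition.

## 2. Notations and preliminaries

The facts on subdifferentials below can be found in [8]. Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We write $\partial_*\varphi(x)$ for its Fréchet subdifferential and $\partial\varphi(x):=\limsup_{y\to x}\partial_*\varphi(y)$ for its Mordukhovich (limiting) subdifferential. The map $\partial\varphi$ is upper semicontinuous with nonempty compact values, and $0\in\partial\varphi(x)$ at a local minimizer. For locally Lipschitz $\varphi_1,\varphi_2$ and $\rho:\mathbb R\to\mathbb R$,

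$$
\partial(\varphi_1+\varphi_2)(x)\subseteq\partial\varphi_1(x)+\partial\varphi_2(x),\qquad
\partial(\rho\circ\varphi)(x)\subseteq\bigcup_{s\in\partial\rho(\varphi(x))}\partial(s\varphi)(x).\tag{2.1}
$$

For $k\ge1$, let $\partial^k\varphi(x)$ be the compact set of convex combinations of at most $k$ elements of $\partial\varphi(x)$. These sets increase from $\partial^1\varphi=\partial\varphi$ to the Clarke subdifferential.

Suppose that $\varphi$ is $L$-Lipschitz on $\mathbb R^n$. Its Moreau envelope $\varphi_\varepsilon(x):=\min_y\{\varphi(y)+\|x-y\|^2/(2\varepsilon)\}$ is $L$-Lipschitz and satisfies $\varphi-L^2\varepsilon/2\le\varphi_\varepsilon\le\varphi$. If $y$ attains the minimum, then $\|x-y\|\le 2L\varepsilon$, the vector $\xi:=(x-y)/\varepsilon$ belongs to $\partial\varphi(y)$, and

$$
\varphi_\varepsilon(x+w)\le\varphi_\varepsilon(x)+\langle\xi,w\rangle+\frac{\|w\|^2}{2\varepsilon}\qquad\forall w\in\mathbb R^n.\tag{2.2}
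$$

**Theorem 1** (Poincaré–Miranda, see [6]). *Let $\psi:[0,1]^k\to\mathbb R^k$ be continuous, with $\psi_i\le0$ on the facet $\{t_i=0\}$ and $\psi_i\ge0$ on the facet $\{t_i=1\}$ for each $i$. Then $\psi$ has a zero.*

Put $t^+:=\max\{t,0\}$, $D:=\{(g,h):h\ge0,\ gh\le0\}$ and $\Psi:=(G_1,H_1,\dots,G_m,H_m)$. Let $\widehat S(y):=\{x:\Psi(x)+y\in D^m\}$, so that $S:=\widehat S(0)$ is the feasible set of $(P)$. The map $\widehat S$ is *calm* at $(0,\hat x)$ if, for some constant $C$, we have $d_S(x)\le C\|y\|$ whenever $y$ is near $0$ and $x\in\widehat S(y)$ is near $\hat x$.

## 3. Necessary Condition

Fix $\hat x\in S$. As in [7], the index sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ record the sign of $H_i(\hat x)$ and then that of $G_i(\hat x)$. We put $I_+:=I_{+0}\cup I_{+-}$ and $I_0:=I\setminus I_+$.

**Definition 1.** The point $\hat x$ is *$M_k$-stationary* if there are weights $\theta_1,\dots,\theta_k\ge0$ with sum $1$ and vectors $\mu^a=(\mu_i^{G,a},\mu_i^{H,a})_{i\in I}$, $a=1,\dots,k$, such that

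$$
0\in\sum_{a=1}^k\Big(\theta_a\partial f(\hat x)+\sum_{i\in I}\big[\mu_i^{G,a}\partial G_i(\hat x)+\partial(-\mu_i^{H,a}H_i)(\hat x)\big]\Big),\tag{3.1}
$$

$$
\mu_i^{G,a}\ge0\ \ (i\in I_{00}\cup I_{+0}),\qquad \mu_i^{G,a}=0\ \ \text{otherwise},\tag{3.2}
$$

$$
\mu_i^{H,a}\ge0\ \ (i\in I_{0-}),\qquad \mu_i^{H,a}=0\ \ (i\in I_+),\tag{3.3}
$$

and the *multiplier* $\mu:=\sum_a\mu^a$ satisfies

$$
\mu_i^G\mu_i^H=0\qquad(i\in I_{00}).\tag{3.4}
$$

For $k=1$ this is M-stationarity. For $C^1$ constraint functions it says that $\mu$ obeys the usual sign rules of an M-multiplier and

$$
0\in\partial^kf(\hat x)+\sum_{i\in I}\big[\mu_i^G\nabla G_i(\hat x)-\mu_i^H\nabla H_i(\hat x)\big].
$$

**Remark 1.** In [7] the last term of (3.1) is written as $-\mu_i^H\partial H_i(\hat x)$. That form rests on the inclusion $\partial(-\varphi)\subseteq-\partial\varphi$, which fails for $\varphi(x)=-|x|$ at $0$. We therefore keep the sign inside the subdifferential. The two forms agree for $C^1$ constraint functions, and so in Section 4.

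We begin with a Fritz John condition, which needs no qualification.

**Theorem 2.** *Let $k\ge1$, and let $F,G_1,H_1,\dots,G_k,H_k$ be locally Lipschitz with $G_i(\hat x)=H_i(\hat x)=0$. Suppose that $\hat x$ is a local minimizer of $F$ subject to $(G_i(x),H_i(x))\in D$ for $i=1,\dots,k$. Then there are functions $\tau_i\in\{G_i,-H_i\}$ and numbers $\lambda_0,\dots,\lambda_k\ge0$ with sum $1$ such that*

$$
0\in\lambda_0\partial^kF(\hat x)+\sum_{i=1}^k\lambda_i\partial^k\tau_i(\hat x).\tag{3.5}
$$

*Proof.* We may assume that $F(\hat x)=0$. After changing the functions outside a neighborhood of $\hat x$, we may also assume that they are $L$-Lipschitz on $\mathbb R^n$.

Suppose that the assertion is false. For each choice of $\tau$, the union over $\lambda$ of the right-hand sides of (3.5) is a compact set $C_\tau$ that misses $0$. Choose $c>0$ with $d_{C_\tau}(0)\ge2c$ for all $\tau$. Then choose $\varrho>0$ so that $\hat x$ is a minimizer over the feasible points of the closed ball $B(\hat x,2\varrho)$, and so that on this ball the subdifferential of each of $F,G_i,-H_i$ stays within distance $c$ of its value at $\hat x$. We obtain the following property.

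$(*)$ *Fix $\tau$. For each $\varphi\in\{F,\tau_1,\dots,\tau_k\}$, choose at most $k$ limiting subgradients of $\varphi$ at points of $B(\hat x,2\varrho)$. Then some unit vector $d$ satisfies $\langle\xi,d\rangle\le-c$ for all chosen vectors $\xi$.*

Indeed, their convex hull lies within distance $c$ of $C_\tau$, and hence at distance at least $c$ from $0$.

Since $0\notin\partial F(\hat x)$, there is a point $z_0$ with $F(z_0)<0$ and $\|z_0-\hat x\|\le\min\{\varrho/2,\ c\varrho/(32L)\}$. Fix $\varepsilon>0$ so small that, with $s:=c\varepsilon$,

$$
2L\varepsilon\le\varrho,\qquad s\le\frac\varrho4,\qquad \frac{L^2\varepsilon}2<\frac{c\varrho}{32},\qquad F(z_0)+\frac{cs}4+\frac{L^2\varepsilon}2<0.
$$

Let $T:=[0,1]^k$. Assign $G_i$ to the facet $\{t_i=0\}$ and $-H_i$ to the facet $\{t_i=1\}$. Say that $\varphi$ is *attached* to $z\in\operatorname{bd}T$ if $\varphi=F$ or if $\varphi$ is assigned to a facet containing $z$.

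*Step 1.* We claim that for every continuous $\gamma:\operatorname{bd}T\to B(\hat x,\varrho)$ there is a continuous $d:\operatorname{bd}T\to B(0,1)$ such that

$$
\varphi_\varepsilon(\gamma(z)+u\,d(z))\le\varphi_\varepsilon(\gamma(z))+\frac{cs}4-\frac{cu}2\qquad(0\le u\le s)\tag{3.6}
$$

whenever $\varphi$ is attached to $z$.

Triangulate $\operatorname{bd}T$ so that each facet is a subcomplex and $\gamma$ oscillates by at most $cs/(8L)$ on each simplex. For each vertex $v$ and each $\varphi$, choose a vector $\xi_v^\varphi$ as in (2.2) at the point $\gamma(v)$.

A simplex $\sigma$ has at most $k$ vertices and does not lie in two opposite facets. By $(*)$, there is a unit vector $d_\sigma$ with $\langle\xi_v^\varphi,d_\sigma\rangle\le-c$ for all vertices $v$ of $\sigma$ and all $\varphi$ attached to every point of $\sigma$. Let $d$ take the value $d_\sigma$ at the barycenter of $\sigma$ and be affine on each simplex of the barycentric subdivision.

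Every $z$ is a combination, with positive weights, of the barycenters of a chain $\sigma_0\subset\dots\subset\sigma_l$. A facet that contains $z$ contains all these simplices. Let $v$ be a vertex of $\sigma_0$. Then $v$ belongs to every simplex of the chain, so $\langle\xi_v^\varphi,d(z)\rangle\le-c$ for all $\varphi$ attached to $z$. By (2.2),

$$
\varphi_\varepsilon(\gamma(v)+u\,d(z))\le\varphi_\varepsilon(\gamma(v))-cu+\frac{u^2}{2\varepsilon}\le\varphi_\varepsilon(\gamma(v))-\frac{cu}2 .
$$

Replacing $\gamma(v)$ by $\gamma(z)$ changes each side by at most $cs/8$. This proves (3.6).

*Step 2.* Start from the constant map $z_0$, and replace $\gamma$ by $\gamma+sd$ a total of $l$ times, where $\varrho/4\le ls\le\varrho/2$. The straight homotopies between consecutive maps stay in $B(\hat x,\varrho)$. By (3.6), along them

$$
F\le F(z_0)+\frac{cs}4+\frac{L^2\varepsilon}2<0.
$$

The last map therefore extends to a continuous map $\bar\gamma:T\to B(\hat x,\varrho)\cap\{F<0\}$. Each full step lowers every attached envelope by at least $cs/4$. Hence, on the facet to which $\varphi$ is assigned,

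$$
\varphi\circ\bar\gamma\le\varphi(z_0)-\frac{c\varrho}{16}+\frac{L^2\varepsilon}2<0 .
$$

Theorem 1 now applies to $\psi_i:=\min\{G_i^+,H_i\}\circ\bar\gamma$. Since $\min\{g^+,h\}=0$ exactly when $(g,h)\in D$, we obtain a feasible point of $B(\hat x,\varrho)$ with $F<0$. This is a contradiction. ∎

**Theorem 3.** *Let $\hat x$ be a local solution of $(P)$, and let $\widehat S$ be calm at $(0,\hat x)$. Let $k\ge1$ and $J\subseteq I_{00}$ with $|J|\le k$. Then $\hat x$ is $M_k$-stationary with a multiplier satisfying*

$$
\mu_i^H\ge0\quad(i\in J),\qquad\mu_i^G=0\quad(i\in I_{00}\setminus J).\tag{3.7}
$$

*Proof.* We measure distances to $D^m$ in the $\ell_1$-norm. Calmness bounds $d_S(x)$ by a multiple of $d_{D^m}(\Psi(x))$ near $\hat x$. Comparing $x$ with a nearest feasible point, we find $K>0$ such that

$$
f(x)+K\,d_{D^m}(\Psi(x))\ge f(\hat x)\qquad\text{for }x\text{ near }\hat x.\tag{3.8}
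$$

Define

$$
\pi:=\sum_{i\in I_{+0}}G_i^++\sum_{i\in I_{0-}}(-H_i)^++\sum_{i\in I_{0+}\cup(I_{00}\setminus J)}|H_i|.
$$

Near $\hat x$, the function $\pi$ bounds the contribution of the indices outside $J$ to $d_{D^m}(\Psi(x))$. If $J=\emptyset$, the assertion follows from $0\in\partial(f+K\pi)(\hat x)$ and (2.1).

Otherwise, introduce variables $(u_i,v_i)_{i\in J}$ and put

$$
F(x,u,v):=f(x)+K\pi(x)+K\sum_{i\in J}\big[(G_i(x)-u_i)^++|H_i(x)-v_i|\big].
$$

If $(u_i,v_i)\in D$, then also $(\min\{G_i(x),u_i\},v_i)\in D$. The distance from this point to $(G_i(x),H_i(x))$ is the expression in square brackets. By (3.8), the point $(\hat x,0,0)$ is a local minimizer of $F$ subject to $(u_i,v_i)\in D$ for $i\in J$.

Apply Theorem 2. The constraint functions are now distinct coordinates, so $\lambda_0>0$. By (2.1), each element of $\partial F(\hat x,0,0)$ has the form $(\zeta,(-\tilde\mu_i^G)_{i\in J},(\tilde\mu_i^H)_{i\in J})$, where

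$$
\zeta\in\partial f(\hat x)+\sum_{i\in I}\big[\tilde\mu_i^G\partial G_i(\hat x)+\partial(-\tilde\mu_i^HH_i)(\hat x)\big].
$$

Here $\tilde\mu$ satisfies (3.2) and (3.3), and $\tilde\mu_i^G=0$ on $I_{00}\setminus J$.

Let $\tilde\mu^a$ and $\theta_a$ correspond to the subgradients and weights in (3.5), padded with zero weights if $|J|<k$. Put $\mu^a:=\theta_a\tilde\mu^a$. The $x$-component of (3.5) gives (3.1). For $i\in J$, the $(u_i,v_i)$-component shows that $(\mu_i^G,\mu_i^H)$ is either $(\lambda_i/\lambda_0,0)$ or $(0,\lambda_i/\lambda_0)$. This gives (3.4) and (3.7). ∎

Theorem 3 controls the sum $\mu$. For nonsmooth $H_i$ it is also useful to control each term.

**Definition 2.** *NNAMCQ* holds at $\hat x$ if $\mu=0$ is the only vector that satisfies (3.1)–(3.4) with $k=1$ and the term $\partial f(\hat x)$ deleted. For $J\subseteq I_{00}$, condition $\mathrm{CQ}_k(J)$ holds if

$$
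0\in\sum_{i\in J}\lambda_i\partial^k\tau_i(\hat x),\quad \tau_i\in\{G_i,-H_i\},\quad \lambda_i\ge0\qquad\Longrightarrow\qquad\lambda=0.
$$

NNAMCQ is the condition of [7], read as in Remark 1. It implies metric regularity of the constraint system, and hence calmness, by (2.1) and [8, Example 9.44]. It also implies $\mathrm{CQ}_k(J)$ when $k=1$, or when $G_i$ and $H_i$ are $C^1$ for $i\in J$.

**Theorem 4.** *In Theorem 3, assume also $\mathrm{CQ}_k(J)$. Then one can additionally require that $\mu_i^{H,a}\ge0$ for all $i\in J$ and all $a$.*

*Proof.* We may assume that $J\ne\emptyset$. By (3.8), $\hat x$ is a local minimizer of $F:=f+K\pi$ subject to the constraints with $i\in J$. Theorem 2 gives (3.5), and $\mathrm{CQ}_k(J)$ forces $\lambda_0>0$. Divide by $\lambda_0$ and expand each subgradient of $F$ by (2.1). For $i\in J$, distribute the at most $k$ terms of $\lambda_i\partial^k\tau_i(\hat x)$ among $\mu^1,\dots,\mu^k$. If $\tau_i=G_i$, then all $\mu_i^{H,a}$ vanish. If $\tau_i=-H_i$, then all $\mu_i^{G,a}$ vanish and all $\mu_i^{H,a}$ are nonnegative. ∎

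## 4. Sharpness

In this section $x=(g_i,h_i)_{i\in I}\in\mathbb R^{2m}$, $G_i(x)=g_i$, $H_i(x)=h_i$ and $\hat x=0$. All indices are biactive, and all qualifications of Section 3 hold.

**Theorem 5.** *For every $m\ge1$ there is a positively homogeneous, piecewise affine, Lipschitz function $f$ on $\mathbb R^{2m}$ with the following properties. The origin is the unique global solution of $(P)$. For every $k\ge1$, every multiplier for which the origin is $M_k$-stationary has $\mu_i^H\ge0$ for at most $k$ indices.*

Put $N:=2^{m+1}$. Let $\omega$ be sufficiently large, depending only on $m$, and set

$$
\nu_i:=\omega^{-2^i},\qquad\alpha:=\omega^{-N},\qquad\kappa:=\omega^{-3N},\qquad\beta:=\omega^{-5N}.
$$

We measure the violation of one constraint by $\delta(g,h):=\max\{-h,\min\{g,h\},0\}$, which vanishes exactly on $D$. For $\eta\ge\beta$ and $r\ge0$, define

$$
\begin{aligned}
w(r;g,h)&:=(6\eta r-\beta g)^+-\eta\max\{-2r,\min\{h,2r\}\}-2\eta r,\\
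\phi_\eta(r;g,h)&:=\beta h+|\beta g-6\eta r|+\min\{0,w(r;g,h)\}.
\end{aligned}
$$

Then $\phi_\eta(0;g,h)=\beta(h+|g|)$, and $\phi_\eta$ is $16\eta$-Lipschitz in $r$. Its slopes in $g$ are at most $\beta$. Its slopes in $h$ lie in $[\beta-\eta,\beta]$ and equal $\beta$ for $h>2r$.

**Lemma 1.** *Let $r>0$ and $\delta(g,h)\le r$. Every Fréchet subgradient of $\phi_\eta(r;\cdot)$ at $(g,h)$ either equals $(-\beta,\beta)$ or belongs to $[-2\beta,\beta]\times\{\beta-\eta\}$.*

*Proof.* We have $h\ge-r$ and $\min\{g,h\}\le r$. If $\beta g\ge6\eta r$, then $g>r$, so $|h|\le r$ and $w<0$. If $h\ge2r$, then $g\le r$, so $w\ge2\eta r-\beta r>0$.

Consequently, if $w\ge0$, then $\beta g<6\eta r$. In that case the affine function $\beta h+6\eta r-\beta g$ touches $\phi_\eta$ locally from above, and the subgradient is $(-\beta,\beta)$. If $w<0$, then $|h|<2r$, and locally

$$
\phi_\eta=(\beta-\eta)h+|\beta g-6\eta r|+(6\eta r-\beta g)^+-2\eta r.
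$$

This gives the second alternative. ∎

For $c\in\{1,\kappa\}$, put

$$
\Phi_c(r,x):=\sum_{i\in I}\phi_{c\nu_i}(2r;g_i,h_i),\qquad\Phi(x):=\beta\sum_{i\in I}(h_i+|g_i|).
$$

Then $\Phi_c(0,x)=\Phi(x)$, and $\Phi_c$ is $\frac1{10}$-Lipschitz in $r$ because $\omega$ is large. For each $j\in I$, define three functions:

$$
\begin{aligned}
f_j^A(x)&:=\Phi_1(r,x)-10r, &\quad r&=(-h_j)^+,\\
f_j^B(x)&:=\Phi_\kappa(r,x)-10r-\min\{\alpha h_j^+,r\}, & r&=(\min\{g_j,h_j\})^+,\\
f_j^C(x)&:=\Phi_1(r,x)-\tfrac{19}2r-2\min\{\alpha h_j^+,r\}, & r&=(\min\{g_j,h_j\})^+.
\end{aligned}
$$

Let $f$ be the minimum of these $3m$ functions, which we call *pieces*. It is positively homogeneous, piecewise affine and Lipschitz. Each piece, with its own $r$, lies between $\Phi-12r$ and $\Phi-9r$. Hence, with $\delta(x):=\max_i\delta(g_i,h_i)$,

$$
\Phi-12\delta\le f\le\Phi-9\delta.\tag{4.1}
$$

In particular, $f(x)=\beta\|x\|_1$ on $D^m$, so the origin is the unique global solution.

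**Lemma 2.** *Every $\xi=(p_i,q_i)_{i\in I}\in\partial f(0)$ has a leading index $j$ and a type $A$, $B$ or $C$ with the following properties. Put $c=\kappa$ for type $B$ and $c=1$ otherwise. For each $i\ne j$, the entry $(p_i,q_i)$ is either*

$$
\text{flat: }(p_i,q_i)=(-\beta,\beta),\qquad\text{or}\qquad\text{steep: }p_i\le\beta,\ \ q_i=\beta-c\nu_i .
$$

*The leading entry satisfies*

$$
A:\ p_j\le\beta,\ \ 9\le q_j\le11;\qquad B:\ p_j\le\beta,\ \ q_j\le-\frac\alpha2;\qquad C:\ p_j\le0,\ \ -2\alpha\le q_j\le\beta.
$$

*Proof.* These conditions define a closed set, so it suffices to treat $\xi\in\partial_*f(x)$ for an arbitrary $x$.

First let $\delta(x)=0$. If $g_i<0<h_i$ for all $i$, then $f=\Phi$ near $x$. All entries of $\xi$ are then $(-\beta,\beta)$, which fits type $C$.

Otherwise some block has $h_i=0$ or $g_i=0<h_i$. Let $e$ be the direction $(0,-1)$ or $(1,0)$, respectively, in that block. Then $\delta(x+te)\ge t$ for small $t>0$, and (4.1) gives

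$$
f(x+te)+f(x-te)-2f(x)\le(2\beta-9)t.
$$

So $\partial_*f(x)=\emptyset$ in this case.

Now let $\delta(x)>0$. Choose a piece that attains the minimum at $x$, with index $j$ and parameter $r$. Then $\xi$ is a Fréchet subgradient of that piece. In particular, each coordinate of $\xi$ lies between the corresponding left and right partial derivatives of the piece.

We have $-12r\le f(x)-\Phi(x)\le-9\delta(x)$, so $r>0$ and $\delta(x)\le2r$. As $r$ depends only on block $j$, Lemma 1 gives the assertion for $i\ne j$. It remains to treat the leading entry.

For type $A$, we have $r=-h_j$ near $x$. The slopes in $g_j$ are at most $\beta$. The slopes in $h_j$ differ from $10$ by at most $\frac1{10}+\nu_j<1$.

For the other two types we use

$$
\big|f_j^B(x)-f_j^C(x)-\min\{\alpha h_j,r\}+\tfrac r2\big|\le\tfrac r5.\tag{4.2}
$$

If the chosen piece is $f_j^B$, then (4.2) gives $\alpha h_j<r$. So near $x$ this piece equals $\Phi_\kappa(r,x)-10r-\alpha h_j$. This expression decreases in $r$, and $r$ is nondecreasing in $g_j$ and $h_j$. The right derivatives therefore give $p_j\le\beta$ and $q_j\le\beta-\alpha\le-\alpha/2$.

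If the chosen piece is $f_j^C$, then (4.2) gives $\alpha h_j\ge3r/10$. Thus $h_j>4r$, and $r=g_j$ near $x$. The slopes in $h_j$ lie in $[\beta-2\alpha,\beta]$. The slopes in $g_j$ are at most $\frac1{10}+\beta-\frac{19}2<0$. ∎

The purpose of the two types $B$ and $C$ is to create a gap. A negative leading entry is either far larger or far smaller in magnitude than the steep entries of the same subgradient. The counting argument below rests on this gap.

*Proof of Theorem 5.* We may assume that $k<m$. Condition (3.1) says that $(-\mu_i^G,\mu_i^H)_{i\in I}$ belongs to $\partial^kf(0)$. After rescaling this vector and dropping zero weights, we may write it as

$$
(P_i,Q_i)_{i\in I}=\sum_{a=1}^kt_a\xi^a,\qquad\xi^a\in\partial f(0),\qquad 1=t_1\ge t_2\ge\dots\ge t_k>0 .
$$

Call $i$ *good* if $\mu_i^H\ge0$. By (3.4), a good index has either $Q_i=0$, or $Q_i>0$ and $P_i=0$. We must show that at most $k$ indices are good.

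Let $j_a$ and $c_a$ be the leading index and the factor of $\xi^a$ from Lemma 2. Put

$$
\ell_a:=t_ac_a\quad(a=1,\dots,k),\qquad\ell_0:=\beta.
$$

We write $\lesssim$, $\gtrsim$ and $\approx$ for inequalities up to positive factors that depend only on $m$. Note that every entry has $q\le\beta$, except for the leading entries of type $A$.

*Good indices $i\ne j_1$ with $Q_i>0$.* We first find a term with $t_a\ge1/k$ whose $i$-th entry is steep, or is leading of type $A$ or $B$. If the entry of $\xi^1$ is steep, take $a=1$. If it is flat, then $P_i=0$ forces the entries with $p>0$ to have total weight at least $1$. One of these will do.

If the entry found is not of type $A$, it has $q\le-\kappa\nu_m/2$. Since $\beta\ll\kappa\nu_m$ and $Q_i>0$, this must be compensated by entries of type $A$. In either case,

$$
\text{some }u\text{ of type }A\text{ has }j_u=i\text{ and }\ell_u\gtrsim\kappa\nu_m\ge\beta\omega^N.\tag{4.3}
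$$

*Good indices $i\ne j_1$ with $Q_i=0$.* Let $Y_i$ be the sum of the positive terms in $Q_i$. It equals the absolute value of the sum of the negative terms. The entry of $\xi^1$ has $|q|\ge\beta$, so $Y_i\ge\beta$.

If the leading entries of type $A$ contribute at most $Y_i/2$, then $Y_i\le2k\beta$, and we put $u_i:=0$. Otherwise let $u_i$ be the index $a$ of the largest such contribution. In both cases

$$
\ell_{u_i}\approx Y_i,\qquad\text{and}\quad j_{u_i}=i\ \text{ if }u_i\ne0.\tag{4.4}
$$

Let $v_i$ be the index $a$ of the negative term of largest absolute value. That absolute value is $\approx Y_i$. The $i$-th entry of $\xi^{v_i}$ is steep, or is leading of type $B$ or $C$. If it is steep, then

$$
\ell_{u_i}\approx\nu_i\,\ell_{v_i},\tag{4.5}
$$

and we draw an edge labeled $i$ between $u_i$ and $v_i$.

*The graph.* We obtain a multigraph on $\{0,1,\dots,k\}$ whose edges have distinct labels. By (4.5), a cycle would give $\prod\nu_i^{\pm1}\approx1$, with the product taken over its labels. This is impossible for large $\omega$, because a signed sum of distinct powers $2^i$ is a nonzero integer. So the graph is a forest.

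Let $\Gamma$ be the set of nonzero vertices connected to $0$. The component of $0$ has exactly $|\Gamma|$ edges. Since $\sum_i2^i=N-2$, relation (4.5) gives, for large $\omega$,

$$
\beta\omega^{-N+1}\le\ell_a\le\beta\omega^{N-1}\qquad(a\in\Gamma).\tag{4.6}
$$

*The count.* Let $i$ be a good index that does not label an edge of the component of $0$. We claim that $i=j_a$ for some $a\in\{1,\dots,k\}\setminus\Gamma$. There are four cases.

1. If $i=j_1$, take $a=1$. Since $\ell_1\ge\kappa=\beta\omega^{2N}$, we have $1\notin\Gamma$ by (4.6).
2. If $i\ne j_1$ and $Q_i>0$, take $a=u$ from (4.3). Again (4.6) shows that $u\notin\Gamma$.
3. If $i$ labels an edge of another component, take $a=u_i$.
4. In the remaining case, $j_{v_i}=i$ and $v_i$ has type $B$ or $C$. If $v_i\notin\Gamma$, take $a=v_i$. Suppose that $v_i\in\Gamma$. Type $C$ would give $Y_i\lesssim\alpha\ell_{v_i}\le\beta/\omega$, which contradicts $Y_i\ge\beta$. So $v_i$ has type $B$, and
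$$
Y_i\gtrsim\frac{\alpha\,\ell_{v_i}}{\kappa}\ge\beta\omega^{N+1}.
$$
By (4.4) and (4.6), $u_i\notin\Gamma\cup\{0\}$ and $j_{u_i}=i$. Take $a=u_i$.

Each $\xi^a$ has only one leading index. So the number of good indices is at most $|\Gamma|+(k-|\Gamma|)=k$. ∎

**Remark 2.** Take $J=I_{00}\neq\emptyset$ in Theorem 3. Under calmness, all negative biactive multipliers can then be removed with $|I_{00}|$ subgradients. By Theorem 5, $|I_{00}|-1$ subgradients do not suffice in general. In particular, no fixed level $\partial^k$ supports this sign condition for all problems.

## 5. Sufficient Condition

We use the convexity notions of [7]. A function $\varphi$ is *$\partial$-quasiconvex* at $\hat x$ if $\varphi(x)\le\varphi(\hat x)$ implies $\langle\xi,x-\hat x\rangle\le0$ for all $\xi\in\partial\varphi(\hat x)$. It is *$\partial$-pseudoconvex* at $\hat x$ if the same implication holds with both inequalities strict.

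The argument of [7, Theorem 7], applied to one branch at a time, shows what the prescribed signs certify.

**Theorem 6.** *Let $f$ be $\partial$-pseudoconvex at $\hat x\in S$. Let $G_i$ for $i\in I_{00}\cup I_{+0}$, and $H_i$ and $-H_i$ for $i\in I_0$, be $\partial$-quasiconvex at $\hat x$. Consider the following condition.*

(C) *For every $J\subseteq I_{00}$, the point $\hat x$ is $M_k$-stationary with $k=\max\{|J|,1\}$, in such a way that $\mu_i^{H,a}\ge0$ for all $i\in J$ and all $a$, and $\mu_i^G=0$ for $i\in I_{00}\setminus J$.*

*If (C) holds, then $\hat x$ is a local solution of $(P)$. The converse holds if $\widehat S$ is calm at $(0,\hat x)$ and $\mathrm{CQ}_k(J)$ holds for all these pairs $(k,J)$.*

*Proof.* The converse follows from Theorem 4. Assume (C), and let $x\in S$ be so close to $\hat x$ that $H_i(x)>0$ on $I_+$ and $G_i(x)>0$ on $I_{0+}$. Take the multipliers that belong to $J:=\{i\in I_{00}:H_i(x)>0\}$. Then:

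- If $\mu_i^{G,a}>0$, then $i\in J\cup I_{+0}$, so $G_i(x)\le0=G_i(\hat x)$.
- If $\mu_i^{H,a}>0$, then $i\in I_0$, so $-H_i(x)\le0=-H_i(\hat x)$.
- If $\mu_i^{H,a}<0$, then $i\in I_{0+}\cup(I_{00}\setminus J)$, so $H_i(x)=0=H_i(\hat x)$.

By quasiconvexity, every constraint term in (3.1) has nonpositive inner product with $x-\hat x$. Hence $\langle\xi,x-\hat x\rangle\ge0$ for some $\xi\in\partial f(\hat x)$. Pseudoconvexity gives $f(x)\ge f(\hat x)$. ∎

## 6. Conclusion

For calm Lipschitz programs with vanishing constraints, a combination of $k$ limiting subgradients makes it possible to require $\mu_i^H\ge0$ at any $k$ biactive indices. One piecewise affine example for each $m$ shows that this is optimal for all $k<m$ at once, even with linearly independent linear constraint functions. In the worst case, therefore, each step from the Mordukhovich subdifferential toward its convex hull yields exactly one more sign.
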